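# Random Inputs Are Rich Enough for Identification and Control of Bounded, Controllable Lipschitz Plants

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether an independent, identically distributed (*iid*) training input is rich enough to give a model valid for all signals. The plant is any noise-free, finite-dimensional, discrete-time Lipschitz system with a compact invariant state set and one locally controllable state that can be approached from everywhere. No observability, genericity, analyticity or fading memory is assumed. We prove that the last $N$ inputs and outputs determine the response to every future signal exactly, except with probability exponentially small in $N$. A rule that knows neither the order nor the delay learns, with high probability, the responses to all signals of length $N$ within $2^{-N}$ from $\exp(O(N^2))$ samples. Constants depend on the plant. No experiment, even in closed loop, achieves $\exp(o(N^2))$ for every such plant. We deduce that series-parallel Memory Neuron Networks can model all these plants in mean square. We also give a single output-feedback controller, with a short preview of a bounded stationary reference, whose long-run tracking cost is at most what full information can guarantee from every initial state. The identification results fail for Hölder outputs. Our learning rules use tables, and convergence of back propagation is not claimed.**

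## I. Introduction

A neural model of a dynamical system is commonly trained on a random input and then used on quite different signals. Sastry, Santharam and Unnikrishnan [1] followed this practice with Memory Neuron Networks (MNNs). They fed the network only the latest input and output of the plant, and found in simulations that it identified plants whose order it had not been told. For stable, controllable plants under *iid* input, they showed that following the gradient of the instantaneous error approximates descent on the averaged error.

They left open whether this input is rich enough for the model to be valid on all signals. They also noted the absence of theory on what such networks can represent, and on control through the identified model.

The first difficulty is independent of any learning algorithm. A bounded, controllable plant need not forget its initial state, and it may be chaotic. Its output may saturate, or hide part of the state permanently. It is then unclear whether past inputs and outputs determine even the next output. If they do not, every model has an error floor.

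Existing theory removes this difficulty by additional assumptions. Approximation theorems assume fading memory [2]. Classical input-output representations hold near an equilibrium [3]. Global ones are known for polynomial or analytic plants [4], [5], and for generic plants or output maps [6]–[9]. Recent guarantees for random inputs concern analytic, linearly parameterized families [10], [11]. Recent data-driven output feedback assumes an exact input-output recursion, as obtained from uniform observability [12]. These results do not cover an arbitrary given plant with saturations or dead zones and without fading memory.

In this paper we show that none of these additional assumptions is needed. For Lipschitz plants, boundedness of the state and controllability suffice for identification and for control. Moreover, the *iid* input is as rich as any experiment for this class, up to the constant in the exponent of the sample size.

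Section II specifies the plants and the networks. Section III gives the identification results and examples showing their limits. Section IV treats adaptive control. Section V discusses related methods, and Section VI concludes. The theorems are proved in the Appendix.

## II. The Plant and the Network

### A. Assumptions on the Plant

The plant is

$$x(k+1)=f(x(k),u(k)),\qquad y(k)=h(x(k)),\tag{1}$$

with $x(k)\in\mathbb R^n$, $u(k)\in U=[-1,1]^m$ and $y(k)\in\mathbb R^p$. A *word* is a finite input sequence $w\in U^j$, $j\ge0$. We write $f_w(x)$ for the state reached from $x$ under $w$. All the positive results assume the following.

- **(A1) Boundedness.** There is a compact set $X$ with $x(0)\in X$ and $f(X\times U)\subset X$. The maps $f$ and $h$ are Lipschitz on $X\times U$ and $X$.
- **(A2) Controllability.** Some $x^*\in X$ lies in the closure of $\{f_w(x):w\text{ a word}\}$ for every $x\in X$. At some word $w^*$ with entries interior to $U$, the map $w\mapsto f_w(x^*)$ is differentiable with derivative of rank $n$.

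These are state-space forms of the stability and controllability assumed in [1], of the kind used in [13]. For instance, (A2) holds if zero input brings every state towards an equilibrium with controllable linearization. Example 3.3 of [1] satisfies both assumptions with $X=[-1,1]^2$.

### B. Notation

- *iid* input means independent inputs, uniform on $U$.
- $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the Euclidean norm, and logarithms are to base 2.
- $C$ and $c$ are positive constants that may change from line to line. They depend on the plant but not on its initial state.
- $R(x,w)=h(f_w(x))$ is the *response* of $x$ to $w$.
- $x\sim x'$ means that $R(x,w)=R(x',w)$ for every word $w$. This equivalence relation is closed and is preserved by applying a common input.
- $W(t,k)=(y(t),u(t),\ldots,u(k-1),y(k))$ is the *window* of length $k-t$.
- A *$b$-cell* is a product of half-open dyadic intervals of length $2^{-b}$. In an input coordinate, the value 1 is assigned to the top interval of $[-1,1]$.

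If $\Lambda\ge2$ is a Lipschitz constant for $f$ and $h$, then for $w,w'\in U^j$,

$$|R(x,w)-R(x',w')|\le\Lambda^{j+1}\max(|x-x'|,|w-w'|).\tag{2}$$

### C. Memory Neuron Networks

An MNN [1] is a layered network in which each input or hidden neuron, with output $o(k)$, has one memory neuron

$$v(k)=\alpha\,o(k-1)+(1-\alpha)v(k-1),\qquad 0<\alpha<1.\tag{3}$$

Each memory neuron has its own coefficient $\alpha$ and starts at zero. A neuron receives an affine combination of the neurons and memory neurons of the preceding layer. Hidden neurons are logistic. Output neurons use an increasing sigmoid whose range contains $[-\max|h|,\max|h|]$. We do not need the output-layer memory of [1].

In the *series-parallel* configuration the network receives only $u(k)$ and $y(k)$, and produces $\hat y(k+1)$.

## III. Identification of Dynamical Systems

### A. What a Random Input Reveals

**Theorem 1.** Assume (A1) and (A2). There are Borel maps $D_N$ from windows of length $N$ to $X$ such that, under *iid* input, for every initial state and every $k\ge N$,

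$$\Pr\{D_N(W(k-N,k))\sim x(k)\}\ge1-Ce^{-cN}.\tag{4}$$

*Proof:* See Appendices A–C.

To understand the theorem, note that the state itself may be impossible to recover. What the window recovers is the exact response to every future signal, of any length. In the language of automata [14], a random word is a homing sequence with high probability. In particular, the input-output recursion

$$y(k+1)=R\big(D_N(W(k-N,k)),u(k)\big)$$

holds outside an event of probability $Ce^{-cN}$.

### B. Learning a Model for All Signals

The maps $D_N$ depend on the plant. The following rule uses only $m$ and $p$. Record $T$ steps under *iid* input, put

$$N=N(T)=\Big\lfloor\sqrt{\frac{\log T}{30(2m+p)}}\Big\rfloor,\tag{5}$$

and choose a window length $s$ with $1\le s\le N$.

Given a window $W$ of length $s$ and a test word $w\in U^N$, collect the times $t\in[s,T-N]$ at which both of the following hold:

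1. $W(t-s,t)$ is in the same $N$-cell as $W$.
2. $(u(t),\ldots,u(t+N-1))$ is in the same $N$-cell as $w$.

For $1\le j\le N$, let $\hat y_j(W,w)$ be the coordinatewise median of $y(t+j)$ over these times, or zero if there are none. We call this predictor the *table*.

**Theorem 2.** Assume (A1) and (A2), and take $s=N$. For all large $T$ and every initial state, with probability at least $1-Ce^{-c\sqrt{\log T}}$,

$$|\hat y_j(W(T-N,T),w)-R(x(T),w_1\cdots w_j)|\le Ce^{-c\sqrt{\log T}}\tag{6}$$

simultaneously for all $w\in U^N$ and $1\le j\le c\sqrt{\log T}$.

*Proof:* See Appendix D.

The test signal may be chosen after seeing the record, and no outputs are supplied during the test. Accuracy $2^{-H}$ on all signals of length $H$ thus takes $\exp(O(H^2))$ samples. The next theorem shows that this cost is not a defect of the *iid* input.

**Theorem 3.** Consider any measurable procedure that, given $T$, chooses $T$ inputs and then predicts the response to each test word. It may use randomization and output feedback. There is a plant satisfying (A1) and (A2), with $n=2$ and $m=p=1$, on which the following holds for infinitely many $T$. With probability at least $1/2$, some word of length at most $3\sqrt{\log T}$ has prediction error at least $2^{-7\sqrt{\log T}}$.

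*Proof:* See Appendix E.

### C. Representation by Memory Neuron Networks

**Theorem 4.** Assume (A1) and (A2). For every $\varepsilon>0$ and $H\ge1$ there are a series-parallel MNN with two hidden layers and a time $k_0$ with the following property. After $k\ge k_0$ steps of *iid* input from any initial state, with probability at least $1-\varepsilon$,

$$|\hat y(k+j)-y(k+j)|<\varepsilon,\qquad1\le j\le H,$$

for every continuation $u(k),\ldots,u(k+H-1)$.

*Proof:* See Appendix F.

The errors are bounded, so the infimum over MNNs of the averaged squared error studied in [1] is zero. The network needs only $m+p$ input nodes, whatever the order and delay of the plant.

### D. Examples

*Example 3.1:* The exponential order in (4) cannot be improved. Let $x(k+1)=(x(k)+u(k))/2$ and $y=\max(x,0)$ on $X=[-1,1]$. Take two different negative initial states. With probability $2^{-N}$ the first $N$ inputs are negative, and both runs give the same window. Their final states differ, and a long run of inputs equal to 1 distinguishes them. Any decoder therefore fails with probability at least $2^{-N-1}$ for one of the two.

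*Example 3.2:* Past outputs are needed. For an even integer $\lambda\ge2$, let

$$x(k+1)=\operatorname{dist}(\lambda x(k)+u(k),2\mathbb Z),\qquad X=[0,1].\tag{7}$$

Any state can be steered to any other in one step, and (A2) holds. If $x(0)$ is uniform, then $x(k)$ is uniform even conditionally on all the inputs. A model driven by inputs alone does no better in mean square than a constant. Yet Theorems 1, 2 and 4 apply for every Lipschitz $h$.

*Example 3.3:* Lipschitz continuity cannot be replaced by Hölder continuity of any exponent $\theta\in(0,1)$. Use (7) with $x(0)$ uniform. Let $h$ be the Cantor function of the symmetric Cantor set $\mathcal C\subset[0,1]$ of dimension $\theta$. It is $\theta$-Hölder and locally constant off $\mathcal C$. The $\delta$-neighborhood of $\mathcal C$ has measure at most $A\delta^{1-\theta}$, where $A$ depends only on $\theta$.

Condition on the inputs and fix $k\ge1$. Divide $[0,1]$ into intervals of length $2\lambda^{-k}$, and let $I$ be the one containing $x(0)$. Its image at time $j$ lies within $2\lambda^{j-k}$ of $x(j)$. For large $\lambda$, its images at all times $j<k$ avoid $\mathcal C$ with probability at least

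$$1-A\sum_{i\ge1}(2\lambda^{-i})^{1-\theta}\ge\tfrac12.$$

On such an interval $y(0),\ldots,y(k-1)$ are constant. Since $0,1\in\mathcal C$, no folding occurs before time $k$, so $x(k)$ is uniform given $I$. Hence, for every $k$, each predictor of $y(k)$ from the inputs and earlier outputs has mean square error at least $\frac12\operatorname{Var}h(x(0))>0$.

*Example 3.4:* Controllability cannot be omitted. Let $X$ be the middle-third Cantor set. Put $f=3x$, $h=0$ on its left half and $f=3x-2$, $h=1$ on its right half. Then (A1) holds, but the output can be any binary sequence.

## IV. Adaptive Control of Dynamical Systems

The goal is to follow a bounded reference output $y_m(k)$, with cost $e(k)=\|y(k)-y_m(k)\|^2$. The reference is independent of the controller's random numbers. At time $k$ it is known $\sqrt{\log k}$ steps ahead. In this section constants may also depend on its bound.

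The plant need not be invertible, so exact tracking may be impossible. We compare with

$$V(t,H)=\max_{x\in X}\min_{w\in U^H}\sum_{j=1}^H\|R(x,w_1\cdots w_j)-y_m(t+j)\|^2.\tag{8}$$

This is the best cost that a controller knowing the plant, its state and the reference can guarantee from every initial state. Concatenating words gives $V(t,H+H')\le V(t,H)+V(t+H,H')$. For a stationary reference, the limit

$$J^*=\lim_{H\to\infty}\mathrm E\,V(0,H)/H$$

therefore exists. Stationary references include constants and sums of sinusoids with independent uniform phases.

### A. The Controller

The controller works in epochs $i=i_0,i_0+1,\ldots$. In epoch $i$ it uses

$$N=N(2^i),\qquad s=\lceil(\log N)^2\rceil,\qquad H=\lfloor N^{3/4}\rfloor.$$

The index $i_0$, which depends only on $m$ and $p$, is chosen so that $1\le s\le N$ in every epoch.

The controller first applies $2^i$ *iid* inputs and builds the table. It then runs $\lceil i2^i/H\rceil$ episodes of the following form.

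1. Apply $2s$ *iid* inputs, ending at time $t$, and put $W=W(t-s,t)$.
2. Choose $w\in U^N$ minimizing $\sum_{j=1}^H\|\hat y_j(W,w)-y_m(t+j)\|^2$. This is a finite search over cells.
3. Apply $w_1,\ldots,w_H$.

The plant is never reset.

### B. Analysis of the Controller

**Theorem 5.** For every plant satisfying (A1) and (A2) and every initial state, this controller has the following properties.

(a) For every bounded stationary reference,

$$\limsup_{T\to\infty}\frac1T\,\mathrm E\sum_{k=1}^Te(k)\le J^*.$$

(b) Suppose also that, for some $K_0$, any state in $X$ can be steered to any other in exactly $K_0$ steps. Then for every bounded reference sequence and $T\ge2$,

$$\mathrm E\sum_{k=1}^Te(k)\le\min_{x\in X,\;w\in U^T}\sum_{k=1}^T\|R(x,w_1\cdots w_k)-y_m(k)\|^2+\frac{CT}{(\log T)^{1/3}}.$$

*Proof:* See Appendix G.

Under these criteria, neither ignorance of the plant nor lack of access to its state adds to the long-run average cost.

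## V. Discussion

The closest predecessors of Theorem 1 are the universal-input theorems of Sontag [4] and Sussmann [5]. They show that generic inputs separate distinguishable states of polynomial and analytic systems. Their arguments depend on the rigidity of those function classes. A Lipschitz plant can respond identically from two states on an open set of words and differently on another.

The embedding theorems [6]–[8] give windows of fixed length for generic systems. Barański, Gutman and Śpiewak [9] obtain prediction for autonomous Lipschitz systems and prevalent outputs. Theorem 1 covers every plant in its class, at the price of an exponentially small exceptional event. Example 3.1 shows that this price is necessary. Exponential synchronization is known for finite-state sources [15].

Several ingredients of the proofs are classical.

- Maximal rank arguments are standard in realization theory [3].
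- Lemma 2 replaces the constant rank theorem by an argument modeled on the constancy theorem for currents [16]. A related implicit function theorem on sets of positive measure is in [17].
- Discarding refuted candidates is Gold's identification by enumeration [18].
- The table is a version of Lorenz's method of analogues [19].
- The plant of Theorem 3 is a continuous form of Moore's combination lock [14].
- The network approximation step follows [2] and uses [20].
- Alternating homing with planned actions appears for finite partially observed decision processes in [21].

Our main step is to obtain exact homing from Lipschitz continuity and controllability alone, in a form stable enough to be learned.

The results have limits. They concern noise-free plants, and their constants are not uniform over the class. We establish that the *iid* input is rich, but do not characterize all rich inputs. The rate in Theorem 5(b) is not claimed to be optimal. Finally, we do not show that the truncated gradient algorithm of [1] finds the network of Theorem 4, or that the two-network controller of [1] converges.

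## VI. Conclusion

For noise-free Lipschitz plants satisfying (A1) and (A2), the window of an *iid* experiment determines the response to all signals, with failure probability exponentially small in its length. Responses over growing horizons can be learned without knowing the order, and no other experiment improves the order of the exponent in the sample size for the whole class. The same fact justifies the series-parallel MNN as a model class and yields one adaptive controller, using preview, for all these plants.

## Appendix

### A. The State Under Random Input

Under *iid* input the state is a Markov chain. Let $P$ be its transition kernel. Continuity of $f$ and compactness of $X$ give an invariant probability $\pi$. A subscript $\pi$ refers to the stationary process. The following facts are of a standard type [13], [22]. We prove them for Lipschitz plants.

**Lemma 1.** There is an open ball $B\subset X$ such that the following hold for every initial state.

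(i) If $G\subset B\times U^\ell$ has positive Lebesgue measure, then almost surely $(x(t),u(t),\ldots,u(t+\ell-1))\in G$ for some $t\ge0$.

(ii) For every event $E$ determined by $(x(k),u(k),u(k+1),\ldots)$,
$$\Pr(E)\le C\Pr\nolimits_\pi(E)+Ce^{-ck}.$$

(iii) If $\varphi_t=\varphi(x(t),u(t),\ldots,u(t+q-1))$ with $q\ge1$ and $|\varphi|\le1$, then
$$\mathrm E\Big(\sum_{t<T}(\varphi_t-\mathrm E_\pi\varphi_0)\Big)^2\le CqT.$$

*Proof:* Let $\ell_0$ be the length of $w^*$. Choose $n$ scalar coordinates of the word for which the partial derivative in (A2) is invertible. On a small ball in these coordinates, the endpoint map has nonzero degree about $f_{w^*}(x^*)$.

Degree is stable under uniform perturbations. The image therefore covers a fixed ball $B\subset X$ whenever the initial state is in a small relative neighborhood $O$ of $x^*$ and the remaining coordinates are near those of $w^*$. These maps are uniformly Lipschitz, so the preimage of a Borel set $E\subset B$ has volume at least $c\operatorname{vol}(E)$. Integrating over the remaining coordinates gives $P^{\ell_0}(x,\cdot)\ge c\nu$ for $x\in O$, where $\nu$ is uniform on $B$.

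Every state is taken into $O$ by some word, and this persists for nearby states and words. A finite subcover gives $K$, $c_0\in(0,1)$ and a Borel function $k(x)\in\{1,\ldots,K\}$ with

$$P^{k(x)}(x,\cdot)\ge c_0\nu\qquad(x\in X).\tag{9}$$

Thus each stretch of $K+\ell$ steps has conditional probability bounded below of visiting $G$. This proves (i).

Next, $K\pi=\sum_{k=1}^K\pi P^k\ge c_0\nu$, so $\nu P^j\le(K/c_0)\pi$ for all $j$. Run the chain in rounds, where a round starting at $x$ lasts $k(x)$ steps. Declare it successful with probability $c_0\,d\nu/dP^{k(x)}(x,\cdot)$, evaluated at its final state. Let $\tau$ be the end of the first successful round. Then $\Pr(\tau>jK)\le(1-c_0)^j$. Given $\tau$, the process restarts with law $\nu$. Splitting according to whether $\tau\le k$ proves (ii).

For $|\psi|\le1$, shifting a sum of $T$ terms by $\tau$ changes it by at most $2\tau$. Hence $\mathrm E\sum_{t<T}\psi(x(t))$ is within a constant of its value under the initial law $\nu$. This applies to $\pi$ as well, so

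$$\sup_{x,T}\Big|\sum_{t<T}\big(P^t\psi(x)-\pi(\psi)\big)\Big|\le C.\tag{10}$$

Expand the square in (iii). Pairs of times less than $q$ apart contribute $O(qT)$. For each $t$, the sum over $t'\ge t+q$ contributes $O(1)$: condition on the history through $x(t+q)$ and apply (10) to $\psi(x)=\mathrm E(\varphi_0\mid x(0)=x)$. ∎

### B. Exact Reconstruction on a Set of Positive Measure

**Lemma 2.** Let $\Omega\subset\mathbb R^d$ be open. Let $\Phi:\Omega\to\mathbb R^r$, $r\ge1$, and $g_1,g_2,\ldots:\Omega\to\mathbb R$ be Lipschitz. Suppose that $D\Phi$ has rank $r$ on a set of positive measure, and that each $D(\Phi,g_j)$ has rank at most $r$ almost everywhere. Then there are a Borel set $G\subset\Omega$ of positive measure and a Lipschitz map $\sigma:\mathbb R^r\to\Omega$ such that

$$g_j(\sigma(\Phi(\xi)))=g_j(\xi)\qquad\text{for all }\xi\in G\text{ and all }j.$$

*Proof:* Take a point $\xi^*$ where $\Phi$ is differentiable with rank $r$. Append $d-r$ coordinate functions $S_i$ so that $\Theta=(\Phi,S)$ has invertible derivative there. Restrict $\Theta$ to a small ball $Q$ about $\xi^*$, with $\bar Q\subset\Omega$. There is an open box about $\Theta(\xi^*)$, disjoint from $\Theta(\partial Q)$, on which the degree is $\pm1$. Write its points as $(z,\zeta)\in\mathbb R^r\times\mathbb R^{d-r}$, and put $J=\det D\Theta$.

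We use three standard facts about Lipschitz maps [16, §§3.2.2–3.2.5].

1. The set where $J$ exists and is nonzero is a countable union of Borel sets $E_i$, on each of which $\Theta$ has a Lipschitz inverse $\Theta_i^{-1}$.
2. Almost every point has finitely many preimages, all in this set.
3. For bounded Borel $\chi$ and $\psi$, the area formula gives

$$\int_Q\chi\,(\psi\circ\Theta)\,J=\int\psi M_\chi,\qquad M_\chi(z,\zeta)=\sum_{\Theta(\xi)=(z,\zeta)}\chi(\xi)\operatorname{sign}J(\xi),\tag{11}$$

where $M_\chi$ is integrable.

A Lipschitz map from a subset of $\mathbb R^r$ into $Q$ extends to a Lipschitz map $\mathbb R^r\to\bar Q$, by coordinatewise extension and projection. If $r=d$, take $G=E_i$ of positive measure and let $\sigma$ extend $\Theta_i^{-1}$. Now assume $r<d$.

Let $\chi$ be a monomial in finitely many $g_j$, and let $\psi$ be smooth with compact support in the box. Fix $i$ and put

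$$\omega=d\Phi_1\wedge\cdots\wedge d\Phi_r\wedge\bigwedge_{i'\ne i}dS_{i'}.$$

The function $\chi\,(\psi\circ\Theta)$ has compact support in $Q$, so

$$\int_Qd\big(\chi\,(\psi\circ\Theta)\big)\wedge\omega=0.$$

This is Stokes' formula, which extends to Lipschitz functions by mollification and dominated convergence. The rank hypothesis gives $d\chi\wedge\omega=0$ almost everywhere. The remaining term is $\pm\chi\,((\partial_{\zeta_i}\psi)\circ\Theta)J$. By (11), $\int(\partial_{\zeta_i}\psi)M_\chi=0$. Since $i$ and $\psi$ are arbitrary, $M_\chi$ agrees almost everywhere on the box with a function of $z$ alone.

Put $g=(g_1,g_2,\ldots)$ and consider the finitely supported signed measures

$$\mu_{z,\zeta}=\sum_{\Theta(\xi)=(z,\zeta)}\operatorname{sign}J(\xi)\,\delta_{g(\xi)}.$$

Their moments are the countably many functions $M_\chi$. Polynomials interpolate on finite sets, so $\mu_{z,\zeta}=\mu_{z,\zeta'}$ for almost every $(z,\zeta,\zeta')$. By additivity of degree, their total mass is $\pm1$. They are therefore nonzero and share an atom.

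It follows that, for some indices $i,i'$, the identity

$$g(\Theta_i^{-1}(z,\zeta))=g(\Theta_{i'}^{-1}(z,\zeta'))$$

is defined and true on a Borel set of positive measure. Fix $\zeta'$ whose section has positive measure, and let $G$ be the image of that section under $\Theta_i^{-1}$. It has positive measure because $\Theta$ maps null sets to null sets. Let $\sigma$ extend $z\mapsto\Theta_{i'}^{-1}(z,\zeta')$. ∎

**Lemma 3.** There are $\ell\ge1$, a Borel set $G\subset B\times U^\ell$ of positive measure, and a Lipschitz map $\Psi$ from windows of length $\ell$ to $X$, such that

$$(x(t),u(t),\ldots,u(t+\ell-1))\in G\ \Longrightarrow\ \Psi(W(t,t+\ell))\sim x(t+\ell).$$

*Proof:* For each $\ell\ge1$, regard $(y(0),\ldots,y(\ell))$ as a Lipschitz function of $(x,w)\in B\times\operatorname{int}U^\ell$. Let $\rho\le n$ be the largest rank, over all $\ell$, that its derivative in $x$ attains on a set of positive measure. Fix an $\ell$ attaining it, and call this domain $\Omega$.

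Choose $\rho$ scalar outputs whose derivative in $x$ has rank $\rho$ on a set of positive measure. Let $\Phi$ consist of $w$ and these outputs. It is a list of entries of the window, and it has rank $r=m\ell+\rho$ on a set of positive measure.

Fix $j\ge0$. By maximality of $\rho$ and Fubini's theorem, for almost every $w'\in U^j$ the map

$$(x,w)\mapsto(\Phi(x,w),R(x,ww'))$$

has rank at most $r$ almost everywhere. Choose a countable dense set of such $w'$ for each $j$, including the empty word for $j=0$. Apply Lemma 2 to all components of these responses.

Write $\sigma(\Phi)=(\tilde x,\tilde w)$ and define $\Psi=f_{\tilde w}(\tilde x)$. On $G$, the states $\Psi$ and $f_w(x)$ have the same response to every chosen $w'$. By continuity they have the same response to every word. ∎

### C. Proof of Theorem 1

The observer cannot directly see when $G$ is visited. For each $t$ and $k\ge t+\ell$, define the *candidate*

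$$\xi_t(k)=f_{u(t+\ell)\cdots u(k-1)}\big(\Psi(W(t,t+\ell))\big).\tag{12}$$

It is a function of $W(t,k)$. If $G$ is visited at time $t$, then $\xi_t(k)\sim x(k)$ for all $k\ge t+\ell$.

**Lemma 4.** There are integers $L,b$ and a rule that selects $t\in[0,L-\ell]$ from the $b$-cell of $W(0,L)$, such that for every initial state

$$\Pr\{\xi_t(L)\sim x(L)\}\ge15/16.$$

*Proof:* Work first with the two-sided stationary process. Let $\mathcal F$ be generated by the observed past $W^-=(W(-k,0))_{k\ge0}$.

Fix $j\ge0$. At time $k\ge\ell$, select the least $t\in[0,k-\ell]$ such that $h(\xi_t(i))=y(i)$ for $t+\ell\le i\le k$, or $t=0$ if there is none. Predict $y(k+j)$ by $h(\xi_t(k+j))$. This uses only $W(0,k)$ and the next $j$ inputs.

By Lemmas 1(i) and 3, almost surely some candidate is never refuted. The finitely many candidates preceding the first such one are all eventually refuted. The prediction is therefore exact for all large $k$, and its probability of error tends to zero.

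Shift time by $k$. We find that $y(j)$ is a limit in probability of functions of $W^-$ and $u(0),\ldots,u(j-1)$. It is therefore almost surely equal to a measurable function $Y_j$ of these variables. The inputs from time 0 on are independent of $(W^-,x(0))$. By Fubini's theorem, almost surely,

$$R(x(0),w)=Y_j(W^-,w)\quad\text{for all }j\text{ and almost every }w\in U^j.$$

Responses are continuous in $w$. For $t\le-\ell$, the event $A_t=\{\xi_t(0)\sim x(0)\}$ thus agrees, up to a null set, with

$$\{R(\xi_t(0),w)=Y_j(W^-,w)\text{ for all }j\text{ and almost every }w\in U^j\}.$$

This event belongs to $\mathcal F$. By stationarity and Lemma 1(i), some $A_t$ occurs almost surely. Let $t^*$ be the largest such $t$. It is almost surely equal to an $\mathcal F$-measurable integer.

The $b$-cells of $W(-b,0)$ form increasing finite partitions that generate $\mathcal F$. Hence, for any $\varepsilon>0$ and large $b$, some function of this cell, with values in $[-b,-\ell]$, equals $t^*$ with probability at least $1-\varepsilon$.

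Apply this function to the last $b$ steps of $W(0,L)$. Its failure event is determined by $x(L-b)$ and the subsequent inputs. By Lemma 1(ii), its probability from any initial state is at most $C\varepsilon+Ce^{-c(L-b)}$. Choose $\varepsilon$ small and then $L$ large. ∎

Call a block of $L$ steps *good* if its selected candidate is equivalent to the state at the end of the block. Call a trajectory segment of $q$ consecutive blocks *regular* if more than half are good. Each block is bad with conditional probability at most $1/16$, given the earlier history. A union bound over sets of $\lceil q/2\rceil$ blocks gives

$$\Pr\{\text{the segment is not regular}\}\le2^q16^{-q/2}=2^{-q}.\tag{13}$$

Now take the last $q=\lfloor N/L\rfloor$ blocks of the window and propagate their selected candidates to its end. Let $D_N$ be the first candidate equivalent to more than half of them, or $x^*$ if there is none. This map is Borel because $\sim$ is closed. On a regular segment it is equivalent to the true state. This proves Theorem 1. ∎

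The same construction tolerates small changes in the window.

**Lemma 5.** Suppose two regular segments of $q$ blocks have windows in the same $N$-cell, with $N\ge b$. Their final states $x,x'$ satisfy

$$|R(x,w)-R(x',w')|\le C\Lambda^{qL+j}2^{-N}\tag{14}$$

for all $w,w'\in U^j$ with $|w-w'|\le2^{-N}$. If the windows are equal, then $x\sim x'$.

*Proof:* Some block is good in both segments. Its two windows lie in the same $b$-cell, so the rule selects the same index in both. Each final state is equivalent to the corresponding candidate (12). Apply the Lipschitz property of $\Psi$ and (2). Equal windows give equal candidates. ∎

### D. Proof of Theorem 2

We prove a statement for every window length $s$, since it is also needed for control. Put $\kappa=1/(4\log\Lambda)$.

**Lemma 6.** For large $T$ and $1\le s\le N=N(T)$, there is a nonrandom set of trajectory segments of length $s$, called *recognized*, with these properties.

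(i) After at least $2s$ *iid* steps from any state, the last segment is recognized with probability at least $1-Ce^{-cs}$.

(ii) From any initial state, with probability at least $1-CT^{-1/2}$, the table satisfies
$$|\hat y_j(W,w)-R(x,w_1\cdots w_j)|\le C2^{-N/2}$$
for every recognized segment with window $W$ and final state $x$, every $w\in U^N$, and $1\le j\le\kappa N$.

*Proof:* Put $q=\lfloor\min(s,\kappa N)/L\rfloor$. Call a segment of length $s$ regular if its last $q$ blocks are regular.

Let $\gamma$ range over the $N$-cells of possible windows, and $\beta$ over those of $U^N$. Outputs are bounded. By (5), the number of pairs $(\gamma,\beta)$ is at most

$$2^{(2m+p)N^2+O(N)}\le T^{1/20}.$$

The cells $\beta$ are equally likely, so each has probability at least $T^{-1/20}$.

Let $p_\gamma^+$ and $p_\gamma^-$ be the stationary probabilities of a regular and a nonregular segment with window in $\gamma$. Call $\gamma$ *reliable* if

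$$p_\gamma^+-p_\gamma^-\ge T^{-1/10}.$$

A segment is recognized if it is regular and its cell is reliable.

An unreliable cell has probability at most $2p_\gamma^-+T^{-1/10}$. By (13), the stationary probability of an unrecognized segment is therefore at most

$$3\cdot2^{-q}+T^{-1/20}\le Ce^{-cs}.$$

Lemma 1(ii) now gives (i).

For a reliable $\gamma$ and any $\beta$, consider the times used for their table entry. Count each as $+1$ if its segment is regular and $-1$ otherwise. The inputs following a segment are independent of it, so the stationary mean of this count is at least

$$(T-2N)\,T^{-1/10}\,T^{-1/20}\ge\tfrac12T^{17/20}.$$

By Lemma 1(iii) and Chebyshev's inequality, the count is nonpositive with probability at most $CNT^{-7/10}$. A union bound shows that all these counts are positive, except with probability $CT^{-1/2}$.

On this event, more than half of the times in each such entry are regular. For a recognized segment and $j\le\kappa N$, Lemma 5 places their outputs within

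$$C\Lambda^{2\kappa N}2^{-N}=C2^{-N/2}$$

of the required response. The same holds for their coordinatewise median. ∎

Theorem 2 follows by taking $s=N$ and intersecting the events in (i) and (ii). Their independence is not needed. ∎

### E. Proof of Theorem 3

Put $a_0=1$. For $i\ge1$, choose $a_i$ independently and uniformly in $I_i=[4^{-i},2\cdot4^{-i}]$. Let $g(a_i)=a_{i+1}$, interpolate linearly, and put $g=0$ on $[-1,0]$. This function is 1-Lipschitz, because

$$0<a_{i+1}-a_{i+2}\le4^{-i}/2\le a_i-a_{i+1}.$$

On $X=[-1,1]\times[0,1]$, with initial state $(0,1)$, define

$$f(x,u)=\big(u,\ \min\{1,\,1-u,\,x_2+|u-g(x_1)|\}\big),$$

$$h=\sup_{j=2,4,8,\ldots}h_j,\qquad h_j(x)=\big(8^{-j}-x_2-\operatorname{dist}(x_1,I_j)\big)_+.$$

Then (A1) holds. Input 1 sends every state to $x^*=(1,0)$. From there, a word $(u_0,u_1)$ near $(-1/8,-1/8)$ leads to $(u_1,a_1-u_0-u_1)$. This map has rank 2, so (A2) holds.

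By induction, $x_2(k)$ is the minimum of 1 and the numbers

$$S_l(k)=1-u(k-1-l)+\sum_{i=k-l}^{k-1}|u(i)-g(u(i-1))|,\qquad0\le l<k.$$

Since $g$ is 1-Lipschitz, the last $l+1$ inputs are within $S_l(k)$ of $(a_0,\ldots,a_l)$. If $h_j(x(k))>0$, a minimizing $l$ satisfies $\operatorname{dist}(a_l,I_j)<8^{-j}$, which forces $l=j$. Thus $h_j(x(k))=0$ for $k\le j$, and otherwise

$$h_j(x(k))=\big(8^{-j}-S_j(k)-\operatorname{dist}(u(k-1),I_j)\big)_+.\tag{15}$$

This vanishes unless the last $j+1$ inputs are within $8^{-j}$ of $(a_0,\ldots,a_j)$. Call such a string a *match at level $j$*. During a match, (15) evaluates $g$ only above $a_j$. As a function of the input history, $h_j$ therefore depends only on $a_1,\ldots,a_{j+1}$.

Fix a power of two $j\ge4$ and put $T=2^{j^2/4}$. Condition on $a_1,\ldots,a_{j/2+1}$ and on the procedure's random numbers. Run the procedure against the truncated output $\max_{j'\le j/2}h_{j'}$. Its inputs and its final predictor are now fixed.

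The true run is identical unless these inputs contain a match at level $j$, since any match at a higher level contains one. Each of $a_{j/2+2},\ldots,a_j$ is within $8^{-j}$ of a given number with probability at most $2^{1-j}$. A given string is therefore a match with probability at most

$$\delta=2^{-(j-1)(j/2-1)}.$$

The two runs differ with probability at most $T\delta$.

Let $w=(a_0,\ldots,a_j)$, and obtain $w'$ by independently resampling its unconditioned entries. From any state, the response to $w$ is $8^{-j}$. The response to $w'$ is zero, except with probability at most $\delta$.

The values of the fixed predictor at $w$ and $w'$ are independent and identically distributed. The first exceeds $8^{-j}/2$ while the second is below it with probability at most $1/4$. Hence the true run has error below $8^{-j}/2$ on all words of length $j+1$ with probability at most

$$\tfrac14+(T+1)\delta=\tfrac14+o(1).$$

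This probability is averaged over the plant. By Fatou's lemma, some fixed sequence $(a_i)$ has success probability at most $1/2$ for infinitely many $j$. Since $j=2\sqrt{\log T}$, the stated bounds follow. ∎

### F. Proof of Theorem 4

Take $q$ large and put $N=qL\ge H$. Consider the segments of length $N$ ending at times $k+j$, $0\le j<H$. In each, at most $\lceil H/L\rceil$ blocks involve the continuation. As in (13), the remaining blocks contain more than $q/2$ good ones, except with probability at most

$$2^{-q}\,16^{\lceil H/L\rceil}.$$

There is thus a Borel set of values of $(x(k-N),u(k-N),\ldots,u(k-1))$, with stationary probability as near 1 as desired, on which all $H$ segments are regular for every continuation. By inner regularity we may take it to be a compact set $\Gamma$. By Lemma 1(ii), we may arrange that $\Gamma$ has probability at least $1-\varepsilon$ from every initial state, for all large $k$.

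On the compact set $\Gamma\times U^H\times\{0,\ldots,H-1\}$, both

$$\big(W(k+j-N,k+j),\,u(k+j)\big)\quad\text{and}\quad y(k+j+1)$$

are continuous. By Lemma 5, the first determines the second. The second is therefore a continuous function $F$ of the first, defined on a compact set. Extend $F$ by Tietze's theorem, keeping its bound. It remains to approximate $F$ by an MNN, uniformly over bounded signals after a transient.

A logistic neuron in the first hidden layer with a small input weight reproduces one input channel arbitrarily well, after an affine rescaling. With the same rescaling, its memory neuron gives the convolution of that channel with

$$\alpha(1-\alpha)^{i-1},\qquad i\ge1,$$

up to the same error and a decaying transient. These kernels span a dense subspace of $\ell^1$. Indeed, a bounded sequence annihilating all of them has a power series vanishing on an interval, and so is zero.

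The net input of a neuron in the second hidden layer can therefore approximate any affine function of the arguments of $F$. By Cybenko's theorem [20], finite linear combinations of logistic functions of affine forms are uniformly dense in the continuous functions on a cube. Apply this to the inverse output activation composed with each component of $F$. Then choose the kernels, the small weights and $k_0$, in that order. ∎

### G. Proof of Theorem 5

The cost of each step is bounded. For all large $i$, Lemma 6 applies in epoch $i$ and $H\le\kappa N$. The earlier epochs contribute a constant.

In each episode, the table is accurate and the current segment is recognized, except with probability at most

$$C2^{-i/2}+Ce^{-cs}\le C/N.$$

When both hold, predicted and true costs differ by at most $CH2^{-N/2}$ for every word. The selected word then costs at most $V(t,H)+CH2^{-N/2}$. Including its random steps, the episode has expected cost at most

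$$\mathrm EV(t,H)+C(s+H/N)\le\mathrm EV(t,H)+CHi^{-1/3},$$

since $N$ is of order $\sqrt i$.

Epoch $i$ has length of order $i2^i$. If time $T$ falls in epoch $I$, then $I$ is of order $\log T$. All training phases together occupy at most $2^{I+1}=O(T/I)$ steps. Epochs before $I/2$ occupy $O(I2^{I/2})$ steps, and an unfinished episode occupies $O(\sqrt I)$. Consequently,

$$\mathrm E\sum_{k=1}^Te(k)\le\sum_{\text{completed episodes}}\mathrm EV(t,H)+CT(\log T)^{-1/3}.\tag{16}$$

For (a), the episode times are deterministic, so stationarity gives $\mathrm EV(t,H)=H(J^*+o(1))$ as $i\to\infty$. The horizons sum to at most $T$, and the claim follows from (16).

For (b), fix a trajectory attaining the minimum in the statement. From any state at time $t$ one can join it after $K_0$ steps. Thus $V(t,H)$ is at most its cost over $(t,t+H]$ plus $CK_0$. These intervals are disjoint, and there are $O(T(\log T)^{-3/8})$ of them. Substitution in (16) proves the claim. ∎
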